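\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{``Three's a Crowd.''\\ Which Biases Can Thresholds Undo?\\ Rigidity and Stability of Fairness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rigidity and Stability of Fairness Assumptions}
\institute{}
\maketitle

\begin{abstract}
Many fairness interventions assume that every unbiased decision can be recovered from biased scores by choosing suitable thresholds in each sensitive group. Favier and Calders call this the Affirmative Action assumption, and state that it amounts to the bias being monotonic on the odds of each pair of labels. We show that the situation is different with $n\geq 3$ labels. In general, pairwise monotonicity is not sufficient: the exact condition involves up to $n$ individuals at a time, and $n-1$ are not enough. When the fair scores fill a connected open region, the assumption holds if and only if the bias is a power law, $p_u(y_i\vert x)\propto c_i\,p_f(y_i\vert x)^\gamma$, on each group. Our main result is that this conclusion is stable. For a class of fair score distributions that includes the Dirichlet and logistic-normal ones, any bias that satisfies the assumption up to a regret $\eps$ is within total variation distance $C\sqrt{\eps}$ of a power law. The constant does not depend on the bias, and the rate $\sqrt\eps$ is optimal.
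\end{abstract}

\section{Introduction}
A common way to make a classifier fair is to keep its scores and to move its thresholds, separately for each sensitive group. The method is simple, and it is optimal on the observed data for several fairness criteria~\cite{corbett,menon}. If the data are biased, however, we also need to know whether it can reach the decisions that we would have made without the bias.

With two labels, this is the case essentially when the bias preserves the ranking inside each group~\cite{patriarchy,goethals}. A practitioner who accepts this does not commit to any formula for the bias, since every increasing distortion of the score is allowed.

Now consider a school that directs its pupils to one of three tracks. There are three rankings to preserve, one for each pair of tracks. They cannot be distorted independently, because the odds of the first track against the third are the product of the other two odds.

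In this work, we determine what this constraint leaves of the biasing process. We first characterize the biases that thresholds can undo, for an arbitrary population (Theorem~\ref{teo:matching}). We then show that, if the population is varied enough, only $n$ parameters per group remain (Theorem~\ref{teo:rigid}). Since no real bias satisfies an assumption exactly, one may hope that a small tolerance would restore the freedom of the binary case. Our main result (Theorem~\ref{teo:stable}) shows that it does not, and gives the optimal relation between the tolerance and the distance from the $n$-parameter family.

Before thresholding three or more labels, then, one should ask: is the bias close to a power law?

\section{Related Work}
We use the Fair World Framework~\cite{fairworld}, where the observed labels are a distorted version of fair ones. The closest work is that of Favier and Calders~\cite{patriarchy}, who introduced the assumptions studied here. Their main theorem describes the Affirmative Action assumption by pairwise monotonicity, for any number of labels. Goethals et al.~\cite{goethals} give a binary version. We recall the statement in Section~\ref{sec:assumptions} and show that its sufficiency part fails for three labels. Theorem~\ref{teo:matching} corrects it, and Theorems~\ref{teo:rigid} and~\ref{teo:stable} strengthen its conclusion.

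Pareto optimal classification is a form of cake-cutting~\cite{weller,cherry}. In that field, testing optimality by cyclic trades is well known, see Barbanel~\cite{barbanel} and Sandomirskiy and Segal-Halevi~\cite{sandomirskiy}. Lemma~\ref{lem:maximal} is a version of this test. For finite generic configurations, it is also known that optimal matchings encode the combinatorics of threshold rules, in the language of tropical geometry~\cite{develin,ohyoo}. Theorem~\ref{teo:matching} applies this idea to arbitrary probability spaces, with ties and vanishing probabilities.

Power laws have been characterized in other ways. Chambers, Masatlioglu and Raymond~\cite{chambers} prove that, with at least three states, they are the only continuous, support-preserving maps of the whole simplex that commute with conditioning; see also~\cite{aczel}. Mattei and Loureiro~\cite{mattei} show that temperature scaling is the only linear scaler that preserves hard predictions. Like~\cite{chambers}, Theorem~\ref{teo:rigid} rests on Pexider's equation, whose solution on connected open sets is classical~\cite{rado}. We do not assume that the bias is continuous, or even that it is a function of the fair scores.

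All these characterizations are exact, and we know of no earlier counterpart of Theorem~\ref{teo:stable}. Classical stability theorems for the Cauchy and Pexider equations~\cite{skof,nikodem} start from a uniformly small error in the values of the functions. Here we only control an average regret, and the errors fall in the arguments of functions that may be arbitrarily steep. Lemma~\ref{lem:sign} reduces this situation to the classical one by comparing increments, an idea borrowed from conjoint measurement~\cite{krantz}.

\section{Notation and Problem Setting}
The setting is that of~\cite{patriarchy}. A probability space $(X,\mu)$ of individuals is partitioned into finitely many \emph{sensitive groups} of positive measure. The labels are $y_1,\dots,y_n$, and $\Delta^n$ is the set of probability vectors on them. There are a fair and an unfair conditional distribution, both measurable maps $X\to\Delta^n$, which we abbreviate as
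\[
 p_i(x):=p_f(y_i\vert x),\qquad q_i(x):=p_u(y_i\vert x).
\]
A \emph{decision} on $U\subseteq X$ is a measurable map $\bd\colon U\to\Delta^n$.

\begin{definition}[Pareto Order, Unbiased Decision]
For decisions on $U$, we write $\bd'\geq_f\bd$ if $\int_U d'_ip_i\,d\mu\geq\int_U d_ip_i\,d\mu$ for all $i\in[n]$. The decision $\bd$ is \emph{$f$-maximal} if $\bd'\geq_f\bd$ forces equality for all $i$. Using $q$ in place of $p$ defines $\geq_u$ and \emph{$u$-maximal}. A decision on $X$ is \emph{unbiased} if it is $f$-maximal and is a function of $p(x)$.
\end{definition}

We always work on one sensitive group $A$ at a time, and $\PP$ and $\EE$ refer to $\mu$ conditioned on $A$. Where $p_i>0$, the \emph{fair log-odds} are
\[
 a_{ij}:=\log(p_i/p_j)\in(-\infty,+\infty].
\]

\begin{definition}[Optimal Matching]
A \emph{matching} on a non-empty set $I\subseteq[n]$ is a tuple $(x_i)_{i\in I}\in A^I$. It is \emph{$p$-optimal} if
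\[
 \prod_{i\in I}p_i(x_i)>0\quad\text{and}\quad
 \prod_{i\in I}p_i(x_i)\geq\prod_{i\in I}p_{\pi(i)}(x_i)
\]
for all permutations $\pi$ of $I$. We define \emph{$q$-optimal} in the same way.
\end{definition}
The individuals in a matching need not be distinct. ``Almost every matching'' refers to the product measure on $A^I$.

\begin{definition}[Power Law]
For $c\in(0,\infty)^n$ and $\gamma\geq0$, the \emph{power law} $\beta^{c,\gamma}$ acts on positive probability vectors by
\[
 \beta^{c,\gamma}_i(p):=\frac{c_i\,p_i^\gamma}{\sum_k c_k\,p_k^\gamma}.
\]
If $p$ is positive on $A$, we set $\rho_A:=\inf_{c,\gamma}\EE\,\|q-\beta^{c,\gamma}(p)\|_1$.
\end{definition}
A power law is a change of temperature followed by a reweighting of the labels. The number $\rho_A$ is twice the total variation distance, for the joint law of individual and label, between the observed data and this family.

Two of our theorems need the fair scores to vary enough inside the group.

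\begin{definition}[Connected and Regular Groups]
Let $n\geq3$ and let all $p_i$ be positive almost everywhere on $A$.
\begin{itemize}
\item $A$ is \emph{connected} if, for each $k\geq3$, the vector $(a_{k1},a_{12})$ lies almost surely in a connected open set $\Omega_k\subseteq\RR^2$, and lies in each non-empty open subset of $\Omega_k$ with positive probability.
\item $A$ is \emph{regular} if, for all distinct $i,j,k$, the vector $(a_{ij},a_{jk})$ has a density $w$ with $K^{-1}e^{-V}\leq w\leq Ke^{-V}$, for some constant $K$ and some convex $V\colon\RR^2\to\RR$ with Lipschitz gradient.
\end{itemize}
\end{definition}
Regular groups are connected. Neither notion involves the unfair distribution.

\begin{example}
If $p$ has a Dirichlet law with parameters $\alpha_1,\dots,\alpha_n>0$, the group is regular, with
\[
 V(s,t)=(\alpha_i+\alpha_j+\alpha_k)\log(e^s+1+e^{-t})-\alpha_is+\alpha_kt.
\]
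The same holds for any density within constant factors of a Dirichlet one, and so for any density on the simplex that is bounded above and away from zero. A logistic model $p_i\propto e^{\langle v_i,z\rangle}$ with non-degenerate Gaussian features $z$ is regular when no three of the $v_i$ are collinear. Two features are therefore enough, for any number of labels.
\end{example}

We will use two standard facts. The first is the minimax theorem~\cite{sion}: if $S,S'\subseteq\RR^n$ are non-empty and convex and $S$ is compact, then
\[
 \sup_{v\in S}\inf_{\lambda\in S'}\langle\lambda,v\rangle=\inf_{\lambda\in S'}\sup_{v\in S}\langle\lambda,v\rangle.
\]
The second is that a finite directed graph with real arc lengths and no negative cycle has a \emph{potential}, that is, numbers $\tau_i$ such that $\tau_j-\tau_i$ is at most the length of $i\to j$ for every arc. One can take for $\tau_j$ the least length of a path ending in $j$, the empty path included.

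\section{The Group Fairness Assumptions}\label{sec:assumptions}
Favier and Calders list five assumptions and reduce them to the following two. They phrase them with sequences of thresholds, which correspond to maximal decisions through Weller's Theorem~\cite{weller}. We use maximality directly.

\begin{definition}[Affirmative Action]
The assumption holds on $A$ if the restriction to $A$ of every unbiased decision is $u$-maximal.
\end{definition}

\begin{definition}[Double Standard]
The assumption holds on $A$ if the restriction to $A$ of every $u$-maximal decision on $X$ is $f$-maximal.
\end{definition}

The assumptions of~\cite{patriarchy} require these properties on every group. According to \cite[Theorem~2]{patriarchy}, Affirmative Action is equivalent to the following conditions, for every group $A$, all $i,j$, and almost all $x,x'\in A$:
\begin{equation}\label{eq:pairwise}
 q_i(x)=0\Rightarrow p_i(x)=0,\qquad
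 \frac{p_i(x)}{p_j(x)}\leq\frac{p_i(x')}{p_j(x')}\Rightarrow\frac{q_i(x)}{q_j(x)}\leq\frac{q_i(x')}{q_j(x')}.
\end{equation}
These conditions are not sufficient.

\begin{example}\label{ex:three}
Let each group consist of three equally likely individuals, with
\[
\begin{array}{c|c|c}
 & p & q\\\hline
 x_1\ &\ (0.5,\,0.4,\,0.1)\ &\ (0.4,\,0.5,\,0.1)\\
 x_2\ &\ (0.1,\,0.5,\,0.4)\ &\ (0.1,\,0.4,\,0.5)\\
 x_3\ &\ (0.4,\,0.1,\,0.5)\ &\ (0.5,\,0.1,\,0.4)
\end{array}
\]
Both $p_1/p_2$ and $q_1/q_2$ increase strictly along $x_2,x_1,x_3$. By cyclic symmetry, \eqref{eq:pairwise} holds for all pairs of labels. The decision $x_i\mapsto y_i$ maximizes the fair accuracy, so it is unbiased. It has $\EE[d_iq_i]=0.4/3$ for every $i$, while $x_i\mapsto y_{i+1}$, with indices modulo $3$, achieves $0.5/3$. Hence Affirmative Action fails.
\end{example}
The argument in~\cite{patriarchy} evaluates the biasing process at a threshold vector. That vector need not be the fair score of any individual, and the process need not have a monotonic extension to it.

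To discuss approximate versions of the assumption, we need to measure how far a decision is from being $u$-maximal.

\begin{definition}[Approximate Affirmative Action]
For weights $\lambda\in(0,\infty)^n$, the \emph{loss} of assigning $y_i$ to $x$ is
\[
 \ell^\lambda_i(x):=1-\frac{\lambda_iq_i(x)}{\max_k\lambda_kq_k(x)}\in[0,1].
\]
The \emph{regret} and the \emph{Pareto gap} of a decision $\bd$ on $A$ are
\[
 \reg(\bd):=\inf_{\lambda}\EE\sum_id_i\ell_i^\lambda,\qquad
 \gap(\bd):=\sup_{\bd'\geq_u\bd}\EE\sum_i(d'_i-d_i)q_i.
\]
The \emph{defect} $\eps_A$ is the supremum of $\reg(\bd|_A)$ over all unbiased decisions $\bd$.
\end{definition}
The regret is the average fraction of the weighted score that $\bd$ gives up, under the weights that suit it best. The gap is the observed accuracy that can be gained without harming any label. Small regret is a weak requirement. The regret is at most the probability that $\bd$ disagrees with any given threshold rule $\arg\max_i\lambda_iq_i$, and we will see that it is at most $n$ times the gap. We will also see that $\eps_A=0$ exactly when Affirmative Action holds on $A$.

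\section{Consequences of the Fairness Assumptions}
\subsection{Preliminary Results}
We first need a supply of unbiased decisions. For a non-zero $\nu\in[0,\infty)^n$, let $\bd^\nu(x)$ be uniform on the labels that maximize $\nu_ip_i(x)$ if this maximum is positive, and uniform on those that maximize $p_i(x)$ otherwise.

\begin{lemma}\label{lem:rules}
The decision $\bd^\nu$ is unbiased.
\begin{proof}
It is a function of $p$. Let $I=\{i:\nu_i>0\}$ and $X_+=\{\max_i\nu_ip_i>0\}$, and suppose $\bd'\geq_f\bd^\nu$. Since $\bd^\nu$ maximizes $\sum_i\nu_id_ip_i$ pointwise, so does $\bd'$ almost everywhere. Hence equality holds for all $i\in I$, and $\bd'$ uses only labels of $I$ on $X_+$. Outside $X_+$, the decision $\bd^\nu$ maximizes $\sum_{i\notin I}d_ip_i$ pointwise. So equality holds for $i\notin I$ as well.
\qed\end{proof}
\end{lemma}

\begin{lemma}\label{lem:gap}
Every decision $\bd$ on $A$ satisfies $\reg(\bd)\leq n\gap(\bd)$.
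\begin{proof}
Decisions form a convex, weak-$*$ compact subset of $L^\infty(A)^n$. So the vectors $(\EE[(d_i'-d_i)q_i])_{i\in[n]}$ form a convex compact set $S$ as $\bd'$ varies. The infimum of $\langle\lambda,v\rangle$ over $\lambda\in[1,\infty)^n$ is $\sum_iv_i$ if $v\geq0$, and $-\infty$ otherwise. The minimax theorem gives
\[
 \gap(\bd)=\inf_{\lambda\in[1,\infty)^n}\sup_{v\in S}\langle\lambda,v\rangle
 =\inf_{\lambda\in[1,\infty)^n}\EE\Big[\big(\max_k\lambda_kq_k\big)\sum_id_i\ell^\lambda_i\Big].
\]
For these weights, $\max_k\lambda_kq_k\geq1/n$.
\qed\end{proof}
\end{lemma}

\begin{lemma}\label{lem:maximal}
For a decision $\bd$ on $A$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\bd$ is $u$-maximal;
\item[(b)] $\reg(\bd)=0$;
\item[(c)] for every $I$, almost every matching with $d_i(x_i)>0$ for all $i\in I$ is $q$-optimal.
\end{enumerate}
The same holds for $f$-maximality, with $p$ in place of $q$.
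\begin{proof}
$(a\Rightarrow b)$ This follows from Lemma~\ref{lem:gap}.

$(b\Rightarrow c)$ Take a sequence of weights along which $\sum_id_i\ell_i^\lambda\to0$ in $L^1$ and, after passing to a subsequence, almost everywhere. For almost every matching as in (c), we get $\ell^\lambda_i(x_i)\to0$ for all $i\in I$. In particular $q_i(x_i)>0$, and for every permutation $\pi$ of $I$
\[
 \prod_{i\in I}\frac{q_{\pi(i)}(x_i)}{q_i(x_i)}
 =\prod_{i\in I}\frac{\lambda_{\pi(i)}q_{\pi(i)}(x_i)}{\lambda_iq_i(x_i)}
 \leq\prod_{i\in I}\frac1{1-\ell_i^\lambda(x_i)}\longrightarrow1.
\]

$(c\Rightarrow a)$ Let $\bd'\geq_u\bd$. For $i\neq j$, set $L_{ij}=\EE[d_id'_jq_i]$ and $G_{ij}=\EE[d_id'_jq_j]$. By (c) for $I=\{i\}$, if $G_{ij}>0$ then $L_{ij}>0$. In that case, draw an arc $i\to j$ of length $\log(L_{ij}/G_{ij})$.

Let $\pi$ be a cyclic permutation of a set $I$ with $|I|\geq2$. Multiply the inequality of $q$-optimality by $\prod_{i\in I}d_i(x_i)d'_{\pi(i)}(x_i)$ and integrate over $A^I$. This gives $\prod_{i\in I}G_{i\pi(i)}\leq\prod_{i\in I}L_{i\pi(i)}$, so the graph has no negative cycle. A potential $\tau$ satisfies $e^{\tau_j}G_{ij}\leq e^{\tau_i}L_{ij}$ for all $i\neq j$, and therefore
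\[
 \sum_ie^{\tau_i}\,\EE[(d_i'-d_i)q_i]=\sum_{i\neq j}\big(e^{\tau_j}G_{ij}-e^{\tau_i}L_{ij}\big)\leq0.
\]
The terms on the left are non-negative, so they all vanish.
\qed\end{proof}
\end{lemma}

The last lemma says that three functions are almost affine if their sum detects the sign of $s+t+u$. They need not be monotonic or measurable.

\begin{lemma}\label{lem:sign}
Let $0<\delta\leq1/4$ and $F_1,F_2,F_3\colon[-4,4]\to\RR$. Suppose that $F_1(s)+F_2(t)+F_3(u)$ is positive when $s+t+u\geq\delta$ and negative when $s+t+u\leq-\delta$. Then $D:=F_1(1)-F_1(0)$ is positive, and
\begin{enumerate}
\item[(i)] $|F_2(1)-F_2(0)-D|\leq8\delta D$;
\item[(ii)] $|F_1(s)-F_1(0)-Ds|\leq32\delta D$ for $|s|\leq1$;
\item[(iii)] $|F_1(0)+F_2(0)+F_3(0)|\leq33\delta D$.
\end{enumerate}
\begin{proof}
Let $N=\lfloor1/(4\delta)\rfloor$, so that $4\delta\leq1/N\leq8\delta$. One of the $N$ equal subintervals $[v,v']$ of $[0,1]$ has $F_1(v')-F_1(v)\leq D/N$. For $|u|\leq2$ and $t=-v-u-2\delta$,
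\[
 F_1(v)+F_2(t)+F_3(u+\delta)<0<F_1(v')+F_2(t)+F_3(u-\delta).
\]
Hence $F_3(u+\delta)-F_3(u-\delta)<D/N$. On the other hand, for any $s,t\in[-1,1]$ and $u=-s-t$,
\[
 -F_3(u+\delta)<F_1(s)+F_2(t)<-F_3(u-\delta).
\]
It follows that $D>0$ and that, for arguments in $[-1,1]$,
\begin{equation}\label{eq:sum}
 s+t=s'+t'\ \Rightarrow\ |F_1(s)+F_2(t)-F_1(s')-F_2(t')|\leq8\delta D.
\end{equation}
Comparing $(1,0)$ with $(0,1)$ gives (i).

Let $\phi(s)=F_1(s)-F_1(0)-Ds$. In \eqref{eq:sum}, compare $(s+h,0)$ with $(s,h)$, and $(s,0)$ with $(s-h,h)$. Whenever $s\pm h\in[-1,1]$, we obtain
\begin{equation}\label{eq:jensen}
 |\phi(s+h)-2\phi(s)+\phi(s-h)|\leq16\delta D.
\end{equation}
The number $S=\sup_{[0,1]}|\phi|$ is finite, because $-F_3(2)<F_1(s)+F_2(0)<-F_3(-2)$ on $[0,1]$. Every point of $[0,1]$ is the midpoint of an endpoint, where $\phi$ vanishes, and of a point of $[0,1]$. So \eqref{eq:jensen} gives $2S\leq S+16\delta D$, that is, $S\leq16\delta D$. Using \eqref{eq:jensen} at $s=0$ for the negative arguments proves (ii).

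Finally, $F_1(-\delta)<-F_2(0)-F_3(0)<F_1(\delta)$, and $|F_1(\pm\delta)-F_1(0)|\leq33\delta D$ by (ii). This proves (iii).
\qed\end{proof}
\end{lemma}

\subsection{The Main Consequences}
We begin with the exact condition, which needs no hypothesis on the population.

\begin{theorem}\label{teo:matching}
The Affirmative Action assumption holds on $A$ if and only if the following condition holds for $k=1,\dots,n$:
\begin{center}
$(M_k)$\quad for all $I$ with $|I|=k$, almost every $p$-optimal matching on $I$ is $q$-optimal.
\end{center}
For every $n\geq3$, the conditions $(M_1),\dots,(M_{n-1})$ do not imply $(M_n)$.
\begin{proof}
$(\Leftarrow)$ If $\bd$ is $f$-maximal on $X$, then $\bd|_A$ is $f$-maximal, since an improvement on $A$ extends to $X$. By Lemma~\ref{lem:maximal}, almost every matching with all $d_i(x_i)>0$ is $p$-optimal, and hence $q$-optimal. By the same lemma, $\bd|_A$ is $u$-maximal.

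$(\Rightarrow)$ Fix $I$. Let $\Lambda$ be the additive group generated by $\mathbb{Q}$ and by the real values that some $a_{ij}$ takes with positive probability. This group is countable.

Given a $p$-optimal matching, consider the complete directed graph on $I$ in which $i\to j$ has length $a_{ij}(x_i)$. It has no negative cycle. The arcs of a simple cycle depend on different coordinates of the matching. If the cycle has length zero, each of its lengths is determined by the others. So, by Fubini's theorem, for almost every $p$-optimal matching, all arcs on simple cycles of length zero have lengths in $\Lambda$.

For such a matching, replace every finite length outside $\Lambda$ with a slightly smaller rational, and every infinite length with a large rational. This creates no negative cycle, so there is a potential $\tau\in\Lambda^I$. It satisfies $e^{\tau_j}p_j(x_i)\leq e^{\tau_i}p_i(x_i)$ for all $i,j\in I$. Setting $\nu_i=e^{\tau_i}$ on $I$ and $\nu_i=0$ elsewhere, we get $d^\nu_i(x_i)>0$ for all $i\in I$.

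For each fixed $\nu$, Lemmas~\ref{lem:rules} and~\ref{lem:maximal} and the assumption show that almost every matching with this last property is $q$-optimal. Only countably many $\nu$ occur, which proves $(M_{|I|})$.

\emph{Independence of $(M_n)$.} Take an $n\times n$ matrix $W$ with $W_{ii}=W_{i,i+1}=0$, indices modulo $n$, whose other entries are negative and linearly independent over $\mathbb{Q}$. Let $W^\pm$ be $W$ with $W_{11}$ replaced by $\pm\theta$, where $\theta>0$. On $n$ equally likely individuals $z_1,\dots,z_n$, set
\[
 p_j(z_i)\propto e^{W^+_{ij}},\qquad q_j(z_i)\propto e^{W^-_{ij}}.
\]
Normalizing constants cancel when a matching is compared with its permutations, so only sums of entries matter. The matching $(z_1,\dots,z_n)$ is $p$-optimal. It is not $q$-optimal, since the cyclic shift has sum $0>-\theta$. Thus $(M_n)$ fails.

Now view a matching on $I$ as a set of edges between individuals and labels. Suppose that two distinct matchings are permutations of each other and have the same sum in $W$. Then they use the same negative entries. Their symmetric difference is thus a non-empty subgraph, with all degrees even, of the $2n$-cycle formed by the zero entries. It must be the whole cycle, so $I=[n]$. For $|I|<n$, all comparisons between distinct matchings are therefore strict in $W$. For small $\theta$ they are the same in $W^+$ and $W^-$, and so $(M_1),\dots,(M_{n-1})$ hold.
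\qed\end{proof}
\end{theorem}

Condition $(M_1)$ is the first half of \eqref{eq:pairwise}, and for positive probabilities $(M_2)$ is the second half. On connected groups these two conditions do suffice, because they leave very few possible biases.

\begin{theorem}\label{teo:rigid}
Let $n\geq3$ and let $A$ be connected. The following are equivalent:
\begin{enumerate}
\item[(a)] the Affirmative Action assumption holds on $A$;
\item[(b)] $(M_1)$ and $(M_2)$ hold;
\item[(c)] $q=\beta^{c,\gamma}(p)$ almost everywhere on $A$, for some $c\in(0,\infty)^n$ and $\gamma\geq0$.
\end{enumerate}
\begin{proof}
$(a\Rightarrow b)$ This is part of Theorem~\ref{teo:matching}.

$(c\Rightarrow a)$ The product $\prod_iq_{\pi(i)}(x_i)$ equals $\big(\prod_ip_{\pi(i)}(x_i)\big)^\gamma$ times a positive factor that does not depend on $\pi$. So every $(M_k)$ holds.

$(b\Rightarrow c)$ By $(M_1)$, the unfair log-odds $b_{ij}=\log(q_i/q_j)$ are finite almost everywhere. Fix $k\geq3$, and let $(i,j)$ be one of $(k,1),(1,2),(k,2)$. The values of $a_{ij}$ on $\Omega_k$ form an open interval. For $t$ in this interval, let $T_{ij}(t)$ be the essential supremum of $b_{ij}$ on $\{a_{ij}<t\}$. By $(M_2)$, we have $b_{ij}\geq T_{ij}(t)$ almost everywhere on $\{a_{ij}>t\}$. So $T_{ij}$ is finite and non-decreasing. Letting $t$ range over the rationals, we see that $b_{ij}$ lies almost surely between the left and right limits of $T_{ij}$ at $a_{ij}$.

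Take $(s,t)\in\Omega_k$ such that $T_{k1},T_{12},T_{k2}$ are continuous at $s,t,s+t$ respectively. This excludes only countably many lines. Every neighborhood of $(s,t)$ has positive probability, and $b_{k1}+b_{12}=b_{k2}$. Hence
\[
 T_{k1}(s)+T_{12}(t)=T_{k2}(s+t).
\]
Applying $\partial_s-\partial_t$ gives $T_{k1}'(s)=T_{12}'(t)$ as distributions on $\Omega_k$. Both partial derivatives of this distribution vanish and $\Omega_k$ is connected, so it is a constant $\gamma_k\geq0$. The monotonic functions $T_{k1}$ and $T_{12}$ are therefore affine with slope $\gamma_k$, and almost surely
\[
 b_{k1}=\gamma_ka_{k1}+\theta_k,\qquad b_{12}=\gamma_ka_{12}+\theta_k'
\]
for some constants $\theta_k,\theta'_k$. Since $a_{12}$ is not constant, $\gamma_k=\gamma$ does not depend on $k$. Thus $b_{i1}-\gamma a_{i1}$ is constant for every $i$, which is (c).
\qed\end{proof}
\end{theorem}

We now come to the main result. The unfair distribution in it is arbitrary: it may vanish, jump, or treat differently two individuals with the same fair scores.

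\begin{theorem}\label{teo:stable}
Let $n\geq3$ and let $A$ be regular. There is a constant $C$, depending only on the law of $p$ on $A$, such that every unfair distribution $q$ satisfies
\[
 \rho_A\leq C\sqrt{\eps_A}.
\]
The rate is optimal for every regular group: there are $c_0>0$ and unfair distributions with arbitrarily small $\eps_A>0$ for which $\rho_A\geq c_0\sqrt{\eps_A}$.
\begin{proof}
All constants, including those in $O(\cdot)$, depend only on the law of $p$ on $A$. Fix $\eps>\eps_A$. It is enough to prove $\rho_A=O(\sqrt\eps)$. Since $\rho_A\leq2$, we may assume that $\eps$ is smaller than a suitable constant. By Lemma~\ref{lem:rules}, we can attach to each $\bd^\nu$ weights $\lambda$ with
\begin{equation}\label{eq:weights}
 \EE\sum_id^\nu_i\ell_i^\lambda<\eps.
\end{equation}
Steps 1--4 show that these weights are close to those that a power law would produce. Steps 5 and 6 transfer this information to $q$.

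\medskip\noindent\emph{Step 1: comparing two decisions.}
Take two of these decisions, with weights $\lambda$ and $\lambda'$. Suppose that the first assigns $y_i$ and the second assigns $y_j$ on a set $R$ with $\PP(R)\geq4\eps$. We claim that
\begin{equation}\label{eq:compare}
 \log\frac{\lambda_j}{\lambda_i}<\log\frac{\lambda'_j}{\lambda'_i}+\frac{4\eps}{\PP(R)}.
\end{equation}
Let $\xi=\lambda_i\lambda_j'/(\lambda_j\lambda_i')$. At every point,
\[
 1-\ell_i^\lambda-\ell_j^{\lambda'}\leq(1-\ell_i^\lambda)(1-\ell_j^{\lambda'})
 =\xi\,(1-\ell_j^\lambda)(1-\ell_i^{\lambda'})\leq\xi.
\]
Averaging over $R$ and using \eqref{eq:weights} gives $\xi\geq1-2\eps/\PP(R)$. The claim follows, because $-\log(1-v)<2v$ for $0<v\leq1/2$.

For $i<j$ and $t\in\RR$, take $\nu_i=1$, $\nu_j=e^t$ and all other entries zero. We call $\bd^\nu$ the \emph{pair rule} $(i,j,t)$. It assigns $y_i$ if $a_{ij}>t$ and $y_j$ if $a_{ij}<t$. We regard it also as the pair rule $(j,i,-t)$, with the same weights. For every ordered pair $(i,j)$, define
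\[
 T_{ij}(t):=\log(\lambda_j/\lambda_i),\qquad F_{ij}(t):=T_{ij}(t)+t,
\]
where $\lambda$ are the weights of the pair rule $(i,j,t)$. Then $F_{ji}(-t)=-F_{ij}(t)$.

\medskip\noindent\emph{Step 2: three labels.}
Let $i,j,k$ be distinct and let $s_0+t_0+u_0=0$. Suppose that the density of $(a_{ij},a_{jk})$ is at least $\kappa$ within distance $20$ of $(s_0,t_0)$, and that $6\sqrt{\eps/\kappa}\leq\delta\leq1/4$. We claim that Lemma~\ref{lem:sign} applies to
\[
 F_{ij}(s_0+\cdot),\qquad F_{jk}(t_0+\cdot),\qquad F_{ki}(u_0+\cdot).
\]
Take $s,t,u$ within $4$ of $s_0,t_0,u_0$ with $s+t+u=3h\geq\delta$. Then $h\leq4$, and both $\kappa h$ and $\kappa h^2$ are at least $\kappa\delta^2/9\geq4\eps$. The numbers $s-h$, $t-h$, $u-h$ add up to zero, so there is $\nu$ supported on $\{i,j,k\}$ with
\[
 \nu_j/\nu_i=e^{s-h},\qquad\nu_k/\nu_j=e^{t-h},\qquad\nu_i/\nu_k=e^{u-h}.
\]
Let $\lambda$ be the weights of $\bd^\nu$. On the set
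\[
 R=\{s-h<a_{ij}<s,\quad u-h-1<a_{ki}<u-h\},
\]
the decision $\bd^\nu$ assigns $y_i$, while the pair rule $(i,j,s)$ assigns $y_j$. In the coordinates $(a_{ij},a_{jk})$, this set is a parallelogram of area $h$. On it, the three log-odds differ from $s_0,t_0,u_0$ by at most $8$, $17$ and $9$. Since $17^2+9^2<20^2$, we have $\PP(R)\geq\kappa h$, and \eqref{eq:compare} gives
\[
 \log(\lambda_j/\lambda_i)<T_{ij}(s)+h.
\]
The estimate of $\PP(R)$ is unchanged if the roles of the three labels are permuted. So we also have $\log(\lambda_k/\lambda_j)<T_{jk}(t)+h$ and $\log(\lambda_i/\lambda_k)<T_{ki}(u)+h$. Adding the three inequalities,
\[
 0<T_{ij}(s)+T_{jk}(t)+T_{ki}(u)+3h=F_{ij}(s)+F_{jk}(t)+F_{ki}(u).
\]
If instead $s+t+u\leq-\delta$, the same argument for the reversed cycle shows that $F_{ji}(-s)+F_{ik}(-u)+F_{kj}(-t)>0$. This proves the claim.

\medskip\noindent\emph{Step 3: choosing the power law.}
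Apply Step 2 at the origin to all ordered triples, with $\delta=O(\sqrt\eps)$. Let $D_{ij}=F_{ij}(1)-F_{ij}(0)>0$. By Lemma~\ref{lem:sign}(i), and by (ii) at $s=-1$, both $D_{jk}/D_{ij}$ and $D_{ji}/D_{ij}$ are $1+O(\sqrt\eps)$. Hence $D_{ij}=D_{12}(1+O(\sqrt\eps))$ for all $i\neq j$.

Next, apply \eqref{eq:compare} to the pair rules $(1,2,0)$ and $(1,2,1)$ on $\{0<a_{12}<1\}$. This gives $D_{12}\geq1-O(\eps)$. We set
\[
 \Gamma=\max(1,D_{12}),\qquad\gamma=\Gamma-1,\qquad\theta_1=0,\qquad\theta_i=F_{i1}(0)\ \text{ for }i\neq1.
\]
Using Lemma~\ref{lem:sign}(iii) for the triple $(i,j,1)$ when $i,j\neq1$, we get for all $i\neq j$
\begin{equation}\label{eq:origin}
 D_{ij}=\Gamma\big(1+O(\sqrt\eps)\big),\qquad F_{ij}(0)=\theta_i-\theta_j+O(\Gamma\sqrt\eps).
\end{equation}
Our candidate is $\beta=\beta^{c,\gamma}(p)$ with $c_i=e^{\theta_i}$. We have no upper bound on $\Gamma$, so the remaining estimates must be uniform in it.

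\medskip\noindent\emph{Step 4: moving away from the origin.}
Fix $i\neq j$ and a third label $k$, and let $w$ and $V$ be those of $(a_{ij},a_{jk})$. Since $V$ is convex and $e^{-V}$ is integrable, $V$ grows at least linearly. Adding a constant, we may assume $V\geq0$. If $\nabla V$ is $L$-Lipschitz, then $|\nabla V|^2\leq2LV$. So, for $|z-z'|\leq20$,
\begin{equation}\label{eq:V}
 V(z')\leq V(z)+20\sqrt{2LV(z)}+200L\leq\tfrac65V(z)+O(1).
\end{equation}
Let $\zeta=(m,m')\in\mathbb{Z}^2$. By convexity, $V\leq V(\zeta)+V(0)$ on the segment from $0$ to $\zeta$. By \eqref{eq:V}, $w$ is at least a constant times $e^{-6V(\zeta)/5}$ within distance $20$ of this segment. For a large constant $C_1$, define
\[
 \delta_\zeta:=C_1\sqrt\eps\,e^{3V(\zeta)/5}.
\]
Suppose that $64(1+|m|)\delta_\zeta\leq1$. Then Step 2 applies with $\delta=\delta_\zeta$ at every point of the segment. For each integer $l$ between $0$ and $m$, we apply it at a point with first coordinate $l$. Lemma~\ref{lem:sign}(ii) shows that $D_l:=F_{ij}(l+1)-F_{ij}(l)$ is positive and
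\[
 |F_{ij}(l+v)-F_{ij}(l)-D_lv|\leq32\delta_\zeta D_l\qquad(|v|\leq1).
\]
Taking $v=-1$ gives $|D_{l-1}/D_l-1|\leq32\delta_\zeta$. Multiplying these ratios, we get $D_l=D_0\big(1+O(|m|\delta_\zeta)\big)$ for all these $l$. Adding the increments then gives, for $s\in[m,m+1)$,
\[
 F_{ij}(s)=F_{ij}(0)+D_0s+O\big((1+|m|)^2\delta_\zeta D_0\big).
\]
Here $D_0=D_{ij}$. Let $\eta_\zeta:=C_2(1+|\zeta|)^2\delta_\zeta$ for a large constant $C_2\geq64$. Together with \eqref{eq:origin}, we have proved that
\begin{equation}\label{eq:affine}
 \eta_\zeta\leq1\ \Rightarrow\ |T_{ij}(s)-\gamma s-\theta_i+\theta_j|\leq(1+\gamma)\eta_\zeta\quad\text{for all }s\in[m,m+1).
\end{equation}

\medskip\noindent\emph{Step 5: removing the dependence on $\gamma$.}
Let $\sigma(v)=1/(1+e^{-v})$, and set
\[
 \varphi(s)=\sigma(T_{ij}(s)),\qquad g(s)=\sigma(\gamma s+\theta_i-\theta_j).
\]
On each square $Q_\zeta=\zeta+[0,1)^2$, define
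\[
 H(s,t):=\eta_\zeta+g(s+\eta_\zeta)-g(s-\eta_\zeta).
\]
Then $|\varphi(s)-g(s)|\leq H(s,t)$ everywhere. This is trivial if $\eta_\zeta>1$. Otherwise, as $\sigma$ is increasing and $1$-Lipschitz, \eqref{eq:affine} gives
\[
 g(s-\eta_\zeta)-\eta_\zeta\leq\varphi(s)\leq g(s+\eta_\zeta)+\eta_\zeta.
\]
The function $g$ is non-decreasing with values in $[0,1]$, so for every $\eta>0$ we have $\int_\RR\big(g(s+\eta)-g(s-\eta)\big)\,ds\leq2\eta$, whatever the value of $\gamma$. Hence $\int_{Q_\zeta}H\leq3\eta_\zeta$. By \eqref{eq:V}, $w=O(e^{-5V(\zeta)/6})$ on $Q_\zeta$. Since $V$ grows at least linearly,
\begin{equation}\label{eq:H}
 \EE\,H(a_{ij},a_{jk})=O\Big(\sqrt\eps\sum_{\zeta\in\mathbb{Z}^2}(1+|\zeta|)^2e^{-7V(\zeta)/30}\Big)=O(\sqrt\eps).
\end{equation}

\medskip\noindent\emph{Step 6: from weights to probabilities.}
Write $a=a_{ij}$ and $r=q_i/(q_i+q_j)$, with $r=1/2$ if $q_i=q_j=0$. The weights $\lambda$ of the pair rule $(i,j,s)$ satisfy $\varphi(s)=\lambda_j/(\lambda_i+\lambda_j)$. If $r<\varphi(s)$ and $q_i+q_j>0$, then
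\[
 \ell_i^\lambda\geq1-\frac{\lambda_iq_i}{\lambda_jq_j}=\frac{\varphi(s)-r}{\varphi(s)(1-r)}\geq\varphi(s)-r.
\]
If $q_i=q_j=0$, then $\ell_i^\lambda=1$. So $\ell_i^\lambda\geq(\varphi(s)-r)_+$ in all cases, and symmetrically $\ell_j^\lambda\geq(r-\varphi(s))_+$. By \eqref{eq:weights}, for every $s$,
\begin{equation}\label{eq:hinge}
 \EE\big[(\varphi(s)-r)_+\mathbf{1}_{a>s}+(r-\varphi(s))_+\mathbf{1}_{a<s}\big]<\eps.
\end{equation}
Let $N=\lceil\eps^{-1/2}\rceil$, and split $\RR$ into consecutive intervals $J_1,\dots,J_N$ with $\PP(a\in J_l)=1/N$. Choose $s_l\in J_l$ such that $e_l:=|\varphi(s_l)-g(s_l)|$ is at most the conditional mean of $H(a_{ij},a_{jk})$ given $a\in J_l$. If $1<l<N$ and $a\in J_l$, then $s_{l-1}<a<s_{l+1}$ and
\begin{align*}
 |r-g(a)|\leq{}&(\varphi(s_{l-1})-r)_++(r-\varphi(s_{l+1}))_+\\
 &+e_{l-1}+e_{l+1}+g(s_{l+1})-g(s_{l-1}).
\end{align*}
We integrate over $\{a\in J_l\}$ and sum over $l$. The first two terms are bounded by \eqref{eq:hinge}, the next two by \eqref{eq:H}, and the last two telescope. The intervals $J_1$ and $J_N$ contribute at most $2/N$. Thus
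\[
 \EE\,|r-g(a)|\leq2N\eps+2\,\EE\,H(a_{ij},a_{jk})+4/N=O(\sqrt\eps).
\]
Since $g(a)=\beta_i/(\beta_i+\beta_j)$, we have
\[
 |q_i\beta_j-q_j\beta_i|=(q_i+q_j)(\beta_i+\beta_j)\,|r-g(a)|\leq|r-g(a)|.
\]
The pair $i\neq j$ was arbitrary, and $q_i-\beta_i=\sum_{j\neq i}(q_i\beta_j-q_j\beta_i)$. Hence $\EE\|q-\beta\|_1=O(\sqrt\eps)$, which proves the upper bound.

\medskip\noindent\emph{Optimality.}
Let $\chi=\mathbf{1}_{a_{12}>0}$. For a small $\theta>0$, take
\[
 q\propto(e^{\theta\chi}p_1,p_2,\dots,p_n).
\]
Given weights $\lambda$, let $B$ be the set where $|a_{ij}+\log(\lambda_i/\lambda_j)|\leq\theta$ for some $i\neq j$. Each $a_{ij}$ has a bounded density, because $V$ grows at least linearly. So $\PP(B)=O(\theta)$, uniformly in $\lambda$.

Write $\ell_i^\lambda=1-e^{-v_i}$, and let $\bar\ell_i^\lambda=1-e^{-\bar v_i}$ be the same loss computed with $p$. We have $v_i\leq\bar v_i+\theta$ everywhere. Outside $B$, either $\bar v_i=v_i=0$ or $\bar v_i>\theta$, so that $v_i\leq2\bar v_i$. Hence
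\[
 \ell_i^\lambda\leq2\bar\ell_i^\lambda+\theta\,\mathbf{1}_B.
\]
For an unbiased $\bd$, Lemma~\ref{lem:maximal} gives $\inf_\lambda\EE\sum_id_i\bar\ell_i^\lambda=0$. Therefore $\eps_A=O(\theta^2)$.

Suppose now that $\rho_A/\theta\to0$ along a sequence $\theta\to0$. After passing to a subsequence, there are power laws, with $c$ and $\gamma$ depending on $\theta$, such that $\|q-\beta^{c,\gamma}(p)\|_1/\theta\to0$ almost everywhere. Since $q\to p$ and $p$ is positive, we can take logarithms and obtain
\[
 \frac{(\gamma-1)a_{12}+\log(c_1/c_2)}{\theta}\longrightarrow\chi\quad\text{almost everywhere.}
\]
Affine functions that converge at two points converge everywhere to an affine function. This is a contradiction, because $a_{12}$ has a positive density and $\chi$ is a step function of it. So $\rho_A/\theta$ stays bounded away from zero as $\theta\to0$, and $\rho_A\geq c_0\sqrt{\eps_A}$. Finally, $\eps_A>0$ by the upper bound.
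\qed\end{proof}
\end{theorem}

The theorem can also be read in terms of accuracy on the observed data.

\begin{corollary}\label{cor:gap}
Let $n\geq3$, let $A$ be regular, and suppose $\rho_A>0$. Then some unbiased decision $\bd$ has $\gap(\bd|_A)\geq\rho_A^2/(2nC^2)$, where $C$ is the constant of Theorem~\ref{teo:stable}.
\begin{proof}
By Theorem~\ref{teo:stable}, $\eps_A\geq\rho_A^2/C^2>0$. Take an unbiased decision with regret at least $\eps_A/2$, and apply Lemma~\ref{lem:gap}.
\qed\end{proof}
\end{corollary}

The same results hold for the other assumption.

\begin{corollary}\label{cor:double}
Theorems~\ref{teo:matching}, \ref{teo:rigid} and~\ref{teo:stable} hold for the Double Standard assumption, with $p$ and $q$ exchanged everywhere and with the defect taken over all $u$-maximal decisions on $X$.
\begin{proof}
Apart from the exchange, the only difference is that Double Standard concerns all maximal decisions, and not only those that are functions of the scores. Our proofs use the assumption only for the decisions $\bd^\nu$. When they verify it, exactly or approximately, they do so for all maximal decisions.
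\qed\end{proof}
\end{corollary}
In Corollary~\ref{cor:double}, connectedness and regularity are conditions on the observable scores, and it is the debiasing process that must be a power law.

\section{Discussion}
The binary theory suggests that thresholds fail because the bias treats comparable members of a group differently. With three labels, they can fail even when everybody is treated alike. Suppose that each label is replaced by a uniformly random one with probability $\alpha\in(0,1)$, so that $q_i=(1-\alpha)p_i+\alpha/n$. For $n=2$, conditions $(M_1)$ and $(M_2)$ hold. For $n\geq3$ and a regular group, the ratio $q_1/q_2$ is bounded and not constant, whereas under a power law it is constant or unbounded. By Theorem~\ref{teo:rigid}, Affirmative Action fails.

In contrast, suppose that records are kept with a positive probability that depends only on the group and on the label. The resulting conditional distribution is a power law with $\gamma=1$, and thresholds can undo it.

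Some richness of the population is needed for these conclusions. Example~\ref{ex:three} shows that the equivalence in Theorem~\ref{teo:rigid} fails for finite populations. It also fails when the labels are grades along a single skill $z(x)\in\RR$, with $p_i\propto\exp(i\cdot z)$. A matching is then $p$-optimal exactly when $z(x_i)$ is non-decreasing in $i$. By the rearrangement inequality and Theorem~\ref{teo:matching}, the bias $q_i\propto\exp(i\cdot h(z))$ satisfies Affirmative Action for every non-decreasing $h$. So one feature can leave the freedom of the binary case intact, while two features are enough to remove it.

Theorem~\ref{teo:stable} has two limitations. We have not optimized its constant, and we do not prove a rate for groups that are connected but not regular, such as those with bounded log-odds.

\section{Conclusions}
We have characterized the biases that group-specific thresholds can undo, for any number of labels, and we have shown that on regular groups the characterization is stable with an optimal rate. For a regular group with at least three labels, there are two cases:
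\begin{itemize}
\item The bias is a power law. Every unbiased decision is then maximal on the observed data of the group. If $\gamma>0$, knowing $n$ numbers is enough to recover the fair scores.
\item The bias is not a power law. Some unbiased decision is then dominated on the observed data of the group. If the distance from the power laws is $\rho>0$, it can be chosen to lose at least a constant times $\rho^2$ in accuracy, so a method that only returns decisions closer than this to the observed Pareto front will miss it.
\end{itemize}
On such a group, relying on thresholds, even approximately, amounts to assuming a parametric model of the bias, and that model should be stated and justified.

\end{document}
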